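\documentclass[preprint]{elsarticle}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\cert}[1]{\mbox{\sc certainty}(#1)}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\Ret}{\mathrm{Ret}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Consistent Answers of Constant-Free Conjunctive Queries\\ with Distinct One-Attribute Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Afrati, Kolaitis, and Vasilakopoulos classified the complexity of consistent query answering for Boolean conjunctive queries over one binary relation with a key. We remove the bound on the arity. For every constant-free Boolean conjunctive query over one relation with a one-attribute key, the problem is first-order rewritable, or solvable in polynomial time but not first-order rewritable, or $\coNP$-complete, and an algorithm tells which. The same holds over any number of relations with one-attribute keys, provided that no two atoms of the query have the same key variable. For constant-free queries, this determines the tractability boundary of the class GraphBCQ of Koutris, Ouyang, and Wijsen, who had determined it in the Berge-acyclic case. The main new tool is a polynomial-time algorithm that applies when the minimal forbidden sets of facts inside each repair are the circuits of a matroid and can be detected locally.
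\end{abstract}
\end{frontmatter}

\section{Introduction}

A database that violates its primary keys can be \emph{repaired} by keeping one tuple for each key value, and there may be exponentially many ways of doing so. In the semantics proposed by Arenas, Bertossi, and Chomicki \cite{ABC}, the consistent answer of a Boolean query $q$ is ``yes'' when all repairs satisfy $q$. For fixed $q$, the problem of computing this answer is called $\cert{q}$. It belongs to $\coNP$ whenever $q$ is conjunctive. In the best case it is \emph{$\FO$-rewritable}, that is, defined by a first-order sentence evaluated on the unrepaired database.

For conjunctive queries without self-joins, the complexity of $\cert{q}$ is understood. Building on \cite{FM,KP,KS}, among others, Koutris and Wijsen \cite{KW} proved an effective trichotomy between $\FO$-rewritable problems, other problems in $\PTIME$, and $\coNP$-complete problems. They later placed the middle case in logarithmic space \cite{KWlog}.

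Less is known when a relation may occur twice. Afrati, Kolaitis, and Vasilakopoulos \cite{AKV} treated all constant-free queries over one binary relation with a key. Every such query is tractable, and it is $\FO$-rewritable exactly when it amounts to a path or a self-loop. Koutris, Ouyang, and Wijsen classified path queries over several binary relations \cite{KOWpath}, and then rooted tree queries \cite{KOWtree}. The latter paper introduces the class GraphBCQ, in which keys have one attribute, distinct atoms have distinct key variables, and no variable is repeated inside an atom. It decides $\FO$-rewritability on all of GraphBCQ, but obtains a full classification only for the Berge-acyclic members and leaves the rest open. Padmanabha, Segoufin, and Sirangelo \cite{PSS} proved a dichotomy for queries with two atoms and arbitrary primary keys. One such query, over a ternary relation, already encodes bipartite matching and defeats the fixpoint algorithm that solves the tractable self-join-free and path queries \cite{FPSS}.

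In this paper, we extend the theorem of \cite{AKV} to every arity. We show that if $q$ is a constant-free Boolean conjunctive query over one relation with a one-attribute key, then $\cert{q}$ is $\FO$-rewritable, or in $\PTIME$ but not $\FO$-rewritable, or $\coNP$-complete, and that the case can be computed from $q$ (Theorem~\ref{main}). We prove this for any number of relations with one-attribute keys, as long as distinct atoms of $q$ have distinct key variables. There is no restriction on the number of atoms, on cycles, or on repeated variables. In particular, the theorem covers every constant-free query in GraphBCQ.

Most of the work concerns queries with directed cycles. For such a query to be tractable, the minimal images of its strongly connected part must satisfy the circuit axioms of a matroid in every consistent database. This condition extends the distinction between ``triangles'' and ``forks'' made for two atoms in \cite{PSS}. The matroids live on individual repairs, and we are not given one matroid on the whole database, so matroid intersection \cite{Edmonds} does not apply directly. We therefore give a new algorithm (Theorem~\ref{circuits}). For tree-shaped queries, where the novelty over \cite{KOWtree} is that variables may repeat inside an atom, we give a short argument based on a Myhill--Nerode order.

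Our theorem does not cover constants or composite keys, and we make no claim that the procedure that classifies $q$ is efficient. On their own classes, \cite{KOWpath,KOWtree} give polynomial-time criteria and finer bounds inside $\PTIME$. For \emph{counting} the repairs that satisfy $q$, a dichotomy with self-joins and one-attribute keys was proved by Maslowski and Wijsen \cite{MW}. As observed in \cite{AKV}, its boundary differs from that of the decision problem even on one binary relation.

\section{Preliminaries}

A \emph{schema} is a finite set of relation symbols of positive arity, each having its first attribute as its key. An \emph{instance} is a finite set of facts $R(a;b_1,\dots,b_n)$, and $a$ is the \emph{key} of this fact. The facts of an instance that have a given symbol and a given key form a \emph{block}. An instance is \emph{consistent} if no block has two facts. A \emph{repair} consists of one fact from every block. We write $I+f$ and $I-f$ for adding and removing a fact.

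A \emph{query} is a nonempty Boolean conjunctive query without constants, identified with its set of atoms. An instance satisfies $q$ if $q$ has a homomorphism into it, and is \emph{$q$-free} otherwise. We say that $q$ is \emph{certain} on $D$ if no repair of $D$ is $q$-free. A query is \emph{minimized} if all its endomorphisms are automorphisms. Every query is equivalent to a minimized subset of itself \cite{CM}.

The \emph{graph} of an instance or query has, for each fact $R(a;b_1,\dots,b_n)$ and each $i$, an arc from $a$ to $b_i$ labelled $i$. We write $D_a$ for the set of facts of $D$ whose key is $a$ or is reachable from $a$. Note that a homomorphism $h$ from $q$ to $D$ maps $q_x$ into $D_{h(x)}$.

We use three published results. For the first, let $p$ be a query without self-joins, and associate with each atom the functional dependency from its key to its variables. Let $F^+$ be the closure of the key of an atom $F$ under the dependencies of the other atoms. Then $F$ \emph{attacks} $G\ne F$ if there is a sequence of atoms from $F$ to $G$ in which consecutive atoms share a variable outside $F^+$. The attack is \emph{strong} if, under the dependencies of all atoms, the key of $F$ does not determine the key of $G$.

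\begin{theorem}[{\cite[Theorems 2 and 3]{KW}}]\label{kw}
If the attacks of a self-join-free query $p$ contain a cycle, then $\cert{p}$ is not $\FO$-rewritable. If some cycle contains a strong attack, then $\cert{p}$ is $\coNP$-complete.
\end{theorem}

The second is \emph{Hanf locality} \cite{Libkin}. For every first-order sentence there is a radius $\rho$ such that two finite structures agree on the sentence whenever some bijection between their universes preserves the isomorphism types of $\rho$-neighbourhoods.

The third is \emph{strong circuit elimination} \cite{Oxley}. Consider a finite family of nonempty, pairwise incomparable finite sets such that, for distinct members $C,C'$ and $e\in C\cap C'$, the set $(C\cup C')-e$ contains a member. Then that member can be chosen to contain any given $y\in C\setminus C'$.

\section{The Structure of Conjunctive Queries under Key Constraints}

A query is \emph{key-distinct} if no variable is the key of two atoms. If $x$ is the key of an atom of such a query, we denote this atom by $\at(x)$ and call its relation symbol the \emph{symbol of $x$}.

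\begin{proposition}\label{chase}
From a query over one relation symbol, one can compute a minimized key-distinct query that is equivalent to it on consistent instances.
\end{proposition}

\begin{proof}
A homomorphism into a consistent instance sends two atoms with the same key to the same fact, so we may unify them. Repeat this until no such pair remains, and minimize.
\end{proof}

The next two reductions are known in closely related forms (\cite[Section 9]{KOWtree}, \cite[Proposition 4.1]{PSS}). Let $q^\circ$ be obtained from $q$ by giving each atom $\at(x)$ its own relation symbol $R_x$.

\begin{lemma}\label{reductions}
Let $q$ be minimized and key-distinct, and let $p$ be a connected component of $q$ or the query $q^\circ$. Then $\cert{p}$ reduces to $\cert{q}$ in polynomial time. If $\cert{q}$ is $\FO$-rewritable, then so is $\cert{p}$.
\end{lemma}

\begin{proof}
If $p$ is a component, add to the input a disjoint copy of the other components. This is correct because $p$ is connected and, by minimality, maps into none of them.

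If $p=q^\circ$ and $\at(x)=R(x;y_1,\dots,y_n)$, replace each fact $R_x(a;b_1,\dots,b_n)$ by
\[R((x,a);(y_1,b_1),\dots,(y_n,b_n)).\]
Since $q$ is key-distinct, blocks and repairs correspond bijectively. A homomorphism $\theta$ from $q^\circ$ gives the homomorphism $y\mapsto(y,\theta(y))$ from $q$. Conversely, the first coordinate of a homomorphism from $q$ is an automorphism of $q$. After composing with its inverse, the homomorphism has the form just given.

Both constructions are first-order: one adds a fixed structure, and the other uses a fixed number of copies of the universe.
\end{proof}

A query is certain exactly when all its components are, so we may concentrate on connected queries.

\begin{theorem}\label{shape}
Let $q$ be connected, minimized, and key-distinct. If some variable $z$ has in-neighbours $x,y\ne z$ in different strongly connected components, then $\cert{q}$ is $\coNP$-complete. Otherwise, the strongly connected components form a tree oriented away from its root, and each of them, except possibly the root, is a single variable.
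\end{theorem}

\begin{proof}
In $q^\circ$ we have $\at(x)^+=\{x\}$ for all $x$. In the first case, $\at(x)$ and $\at(y)$ therefore attack each other through $z$. One of $x,y$ is unreachable from the other, so one attack is strong. Apply Theorem~\ref{kw} and Lemma~\ref{reductions}.

In the second case, if an arc enters a component from outside at $z$, then $z$ has no in-neighbour in that component except possibly itself. The component is thus $\{z\}$, and only one other component has arcs into it. A connected acyclic digraph with in-degrees at most one is a rooted tree.
\end{proof}

In the second case, the variables of the root component are the \emph{root variables}, and $Q$ denotes the set of their atoms. We call $q$ a \emph{tree query} if $|Q|=1$ and a \emph{cyclic query} if $|Q|\geq2$. Both terms include the hypotheses of Theorem~\ref{shape}. The non-root variables that occur in $Q$ are the \emph{exits}, and the non-root variables that are keys are the \emph{lower} variables. So $q$ consists of $Q$ and pairwise disjoint subqueries $q_t$, possibly empty, hanging from the exits $t$. We now give the tractability conditions, first for tree queries.

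A \emph{tree} with root $a$ is defined inductively. It consists of a possibly empty set of facts with key $a$ and, for each of these facts $f$ and each value $b\neq a$ in $f$, a tree with root $b$, called a \emph{child}. Different children have no values in common, and none contains $a$. A tree may be inconsistent, and a fact may repeat values, including its key. The empty tree has height $0$. A tree query is a consistent tree.

Fix a tree query $q$. A \emph{context} is a consistent instance $K$ with a distinguished value, the \emph{hole}, that is not a key. For a consistent tree $A$, let $K[A]$ be the disjoint union of $K$ and $A$ with the hole and the root identified. We say that $K$ \emph{accepts} $A$ if $K[A]$ is $q$-free, and \emph{rejects} $A$ otherwise. Write $A\le B$ if every context that rejects $A$ rejects $B$. The equivalence classes of this preorder are called \emph{classes}. The empty tree lies in the least class $\bot$, and the trees that satisfy $q$ form the greatest class $\top$.

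Let $Z$ be a set of non-root variables of $q$, none an ancestor of another. Deleting $q_z$ for all $z\in Z$ and merging $Z$ into a hole gives a context $K^Z$. The \emph{tests} are the empty context and the contexts $(K^Z)_x$, for all $Z$ and $x$. A nonempty test has a \emph{top} value $x$, which is the key of one fact and occurs in no other.

\begin{lemma}\label{tests}
We have $A\le B$ if and only if every test that rejects $A$ rejects $B$. Moreover, replacing a child of a consistent tree by a larger or equivalent tree gives a larger or equivalent tree.
\end{lemma}

\begin{proof}
Assume the condition on tests, and let $h$ map $q$ into $K[A]$. If $h$ sends the root into $A$, then the empty test rejects $A$, so $B$ satisfies $q$ and $K$ rejects $B$. Otherwise, let $Z$ consist of the topmost variables sent into $A$. They are all sent to the hole. Hence $K^Z$ rejects $A$, and $h$ induces a hole-preserving homomorphism from $K^Z$ to $K$. So $K^Z$ rejects $B$, and therefore $K$ does. The converse is trivial. The last statement holds because a context, combined with a tree from which one child has been removed, is again a context.
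\end{proof}

\begin{definition}
A \emph{fan} is a tree whose children are consistent. An \emph{option} of a fan is a consistent tree obtained by keeping one fact from each block at the root, together with the children of the facts kept. A tree query satisfies condition (L) if every fan has a least option.
\end{definition}

By Lemma~\ref{tests}, there are finitely many classes. The \emph{profile} of a fact at the root of a fan records its symbol, the equalities among its positions, and the classes of the children at these positions. The set of classes of the options of a fan depends only on its set $P$ of profiles. Under (L), we write $\Phi(P)$ for the class of a least option. It is monotone in the classes of the children.

Now let $q$ be a cyclic query.

\begin{lemma}\label{rigid}
Every homomorphism from $Q$ to $Q$ is an automorphism.
\end{lemma}

\begin{proof}
Some power of it is idempotent and so fixes a root variable. A homomorphism that fixes $x$ fixes all variables of $\at(x)$. By strong connectivity, this power is the identity.
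\end{proof}

A lower variable $z$ \emph{holds at} a value $a$ in a consistent instance $H$ if some homomorphism from $q_z$ to $H$ sends $z$ to $a$. We use two consequences of Theorem~\ref{shape} without further mention. First, $z$ holds at $a$ exactly when $\at(z)$ maps onto a fact with key $a$ and each lower child of $z$ holds at its image. Second, a homomorphism $h$ from $Q$ extends to $q$ exactly when each lower exit $t$ holds at $h(t)$.

Write $z\sqsubseteq u$ if $z$ holds at $u$ in $q$. A \emph{trace} in $H$ is a set $h(Q)$, where $h$ is a homomorphism from all of $q$ to $H$. A trace is \emph{minimal} if it contains no other trace.

\begin{definition}
For a cyclic query, consider the following conditions.
\begin{itemize}
\item[(N)] If $z$ is lower and $u$ has the same symbol as $z$, then $z\sqsubseteq u$, or $u$ is lower and $u\sqsubseteq z$.
\item[(M)] If $M_1\ne M_2$ are minimal traces in a consistent instance and $e\in M_1\cap M_2$, then $(M_1\cup M_2)-e$ contains a trace.
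\end{itemize}
\end{definition}

\begin{example}\label{cycles}
Let $q=\{R_1(x_1;x_2),\dots,R_n(x_n;x_1)\}$, where $n\ge2$ and symbols may repeat. Then (N) is vacuous, and (M) holds exactly when $R_i=R_j$ implies $R_{i+1}=R_{j+1}$, with indices modulo $n$. Indeed, under this condition each fact of a trace determines the next, so traces that meet are equal. If it fails for $i,j$, glue two copies of $q$ along atom $i$ of one and atom $j$ of the other. The result is consistent, both copies are minimal traces, and deleting the shared fact destroys all cycles.

By Theorem~\ref{main} below, $\cert{q}$ is therefore in $\PTIME$ if $R_1\cdots R_n$ is a power of a word without repeated letters, and $\coNP$-complete otherwise. The cycles of \cite{AKV} are the powers of one letter.
\end{example}

\begin{proposition}\label{decidable}
Conditions {\rm(L)}, {\rm(N)}, and {\rm(M)} are decidable, and under {\rm(L)} the map $\Phi$ is computable.
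\end{proposition}

\begin{proof}
The tests decide $\le$. Starting from the empty tree, repeatedly form all consistent trees whose children are representatives already found, until no new class appears. By Lemma~\ref{tests}, this finds all classes. Then inspect one fan for each set of profiles. Condition (N) asks about finitely many homomorphisms. A violation of (M) remains one if we keep only the facts whose keys are reachable in at most $|q|$ steps from a value of $M_1\cup M_2$. In a consistent instance, the number of these facts has a computable bound.
\end{proof}

\section{First-Order Rewritability}

\begin{proposition}\label{cyclicFO}
If $q$ is a cyclic query, then $\cert{q}$ is not $\FO$-rewritable.
\end{proposition}

\begin{proof}
Take a simple cycle of length at least two on the root variables. In $q^\circ$, the atom of each of its variables attacks the atom of the next. Apply Theorem~\ref{kw} and Lemma~\ref{reductions}.
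\end{proof}

For the rest of this section, $q$ is a tree query satisfying (L). Given an instance $D$, let $\lambda_0(a)=\bot$ for every value $a$. Let $\lambda_{d+1}(a)=\Phi(P)$, where $P$ is the set of profiles of the facts with key $a$ when each value $b\neq a$ is given the class $\lambda_d(b)$. By monotonicity, $\lambda_d(a)$ is nondecreasing in $d$. Denote its limit by $\lambda^D(a)$. It depends only on $D_a$. On a tree, $\lambda^D$ is obtained by applying $\Phi$ from the leaves upward, and at the root of a consistent tree it gives the class of that tree.

The \emph{unfolding} $U_d(D,a)$ is the empty tree for $d=0$. For $d>0$, its root carries a copy of each fact of $D$ with key $a$. In each such copy, $a$ is replaced by the root and each value $b\ne a$ by the root of a fresh copy of $U_{d-1}(D,b)$. The unfolding maps homomorphically to $D$.

Conversely, if a tree of height at most $d$ maps to $D$ with its root sent to $a$, then it maps to $U_d(D,a)$, root to root. This follows by induction on the height: a child sent to $b\ne a$ goes into the corresponding copy of $U_{d-1}(D,b)$, and a child sent to $a$ goes into $U_d(D,a)$.

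\begin{lemma}\label{lambda}
The query $q$ is certain on $D$ if and only if $\lambda^D(a)=\top$ for some $a$.
\end{lemma}

\begin{proof}
For every repair $r$, induction on $d$ and Lemma~\ref{tests} show that the class of $U_d(r,a)$ is at least $\lambda_d(a)$. So if $\lambda_d(a)=\top$, then $U_d(r,a)$ satisfies $q$, and hence so does $r$.

For the converse, build a repair $r$ by choosing, at each $a$, the facts of a least option when the other values $b$ have the classes $\lambda^D(b)$. By induction, the class of $U_d(r,a)$ is at most $\lambda^D(a)$. If $r$ satisfies $q$, then so does some $U_d(r,a)$, and $\lambda^D(a)=\top$.
\end{proof}

Write $T\ominus b$ for the result of deleting from $T$ all facts with key $b$. A \emph{witness of depth $n$} is a tree $T$ with root $a$, together with a value $b$ at depth $n$, such that $q$ is certain on $T$ but on neither $T\ominus a$ nor $T\ominus b$. We call $q$ \emph{bounded} if the depths of its witnesses are bounded.

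\begin{theorem}\label{treeFO}
Let $q$ be a tree query satisfying {\rm(L)}. Then $\cert{q}$ is $\FO$-rewritable if and only if $q$ is bounded, and this is decidable.
\end{theorem}

\begin{proof}
Suppose that all witnesses have depth less than $N$ and that $q$ is certain on $D$. Then $\lambda_d(a)=\top$ for some $d$ and $a$. Evaluating $U_d(D,a)$ from the leaves upward gives $\lambda_d(a)$ at the root, so $q$ is certain on this tree. Apply deletions $\ominus$ for as long as $q$ stays certain, and call the result $T$. By Lemma~\ref{lambda}, some $c$ has $\lambda^T(c)=\top$. Since nothing more can be deleted, $T=T_c$, and every key of $T$ yields a witness. All keys thus have depth less than $N$. If $c$ is a copy of the value $a'$ of $D$, then $T$ is obtained from $U_N(D,a')$ by emptying some subtrees, so $\lambda_N(a')=\top$ by monotonicity. Hence $q$ is certain exactly when $\lambda_N$ takes the value $\top$. By induction on $N$, this is a first-order condition.

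Suppose next that $q$ is not bounded. Given $\rho$, take a witness of depth at least $2\rho+3$, and form the disjoint unions
\[D_1=T\sqcup(T\ominus a\ominus b),\qquad D_2=(T\ominus a)\sqcup(T\ominus b),\]
keeping all values of $T$ in the universe of each part. Since $q$ is connected, it is certain on $D_1$ and not on $D_2$. If a value is at Gaifman distance at least $\rho+2$ from $a$ in $T$, match its copies in the first and second parts of $D_1$ with those in the first and second parts of $D_2$. Every other value is at distance at least $\rho+2$ from $b$, and we match its copies crosswise. This bijection preserves $\rho$-neighbourhoods. By Hanf locality, there is no rewriting.

To decide boundedness, form a finite digraph on pairs of classes. It has an arc from $(s,t)$ to $(s',t')$ if there is a fan with one marked child, all other children being $q$-free, whose least option has class $s'$ or $t'$ when the marked child has class $s$ or $t$, respectively. This digraph is computable from $\Phi$. A witness of depth $n\ge1$ exists exactly when there is a walk $(s_0,t_0),\dots,(s_n,t_n)$ in which $t_0=\bot$, $s_n=\top$, and no other entry is $\top$. In one direction, read off $\lambda^T$ and $\lambda^{T\ominus b}$ on the path from $b$ to the root. In the other, stack the fans above a consistent tree of class $s_0$. Lemma~\ref{lambda} justifies both directions. Whether a finite digraph has arbitrarily long walks of this kind is decidable.
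\end{proof}

\section{Polynomial-Time Computability}

\begin{theorem}\label{treeP}
If $q$ is a tree query satisfying {\rm(L)}, then $\cert{q}$ is in $\PTIME$.
\end{theorem}

\begin{proof}
Each $\lambda_d(a)$ increases a bounded number of times, so the limit is reached after $O(|D|)$ rounds. Apply Lemma~\ref{lambda}.
\end{proof}

For cyclic queries, we first solve a combinatorial problem. Fix $k$. A \emph{$k$-local circuit system} is an instance $D$ with an explicit list of nonempty, pairwise incomparable, consistent subsets, called \emph{circuits}, such that the following hold.
\begin{itemize}
\item[(C1)] If $C\ne C'$ are circuits, $C\cup C'$ is consistent, and $e\in C\cap C'$, then $(C\cup C')-e$ contains a circuit.
\item[(C2)] If $E\subseteq D$, a repair $\alpha$ of $E$ contains no circuit, and $f\in\alpha$, then there is $W\subseteq\alpha-f$ with $|W|\le k$ such that $C\cup W$ is inconsistent for every circuit $C$ with $f\in C\subseteq E$.
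\end{itemize}
A \emph{solution} of $E\subseteq D$ is a repair of $E$ that contains no circuit. A \emph{state} of $E$ is a repair $s$ of $E$ that contains exactly one circuit, denoted by $C(s)$. The state is \emph{open at} a block $B$ if $C(s)$ meets $B$, in which case $s\setminus B$ contains no circuit.

By (C1), consistently adding one fact to a circuit-free set creates at most one circuit. So replacing a fact of $C(s)$ by another fact of its block gives a state or a solution. We call this a \emph{move}. When circuits in a repair are disjoint, moves resemble the resampling steps of cycle popping and partial rejection sampling \cite{Wilson,GJL}.

Let $I$ be a solution, or a set $t\setminus B$ where $t$ is a state open at $B$. A \emph{run guided by $I$} repeatedly picks a fact of the current circuit that is not in $I$ and replaces it by the fact of $I$ in the same block. It stops at a solution or, in the second case, at a state open at $B$. A suitable fact always exists, because $I$ contains no circuit. The run never removes a fact of $I$ and gains one with every move, so it stops within $|E|$ moves.

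For $E$ without a solution and $F\subseteq E$, let $X(F)$ be the set of blocks $B$ of $E$, disjoint from $F$, such that some state containing $F$ is open at $B$.

\begin{lemma}\label{reach}
Given $E$ without a solution, a state $s$ of $E$, and $F\subseteq s$, one can compute in polynomial time the set $X(F)$ and, for each $B\in X(F)$, a state $t_B\supseteq F$ open at $B$.
\end{lemma}

\begin{proof}
We maintain a set $X\subseteq X(F)$, initially empty, together with states $t_B$ for $B\in X$. A block is \emph{new} if it is disjoint from $F$ and not in $X$. A circuit $K\subseteq E$ is \emph{useful} if it meets a new block and all its facts outside the blocks of $X$ belong to $s$.

Suppose that some $B\in X(F)$ is new, and let $t\supseteq F$ be a state open at $B$. On a run from $s$ guided by $t\setminus B$, consider the first state that is open at a new block. All earlier moves were in blocks of $X$, so its circuit is useful. Hence $X=X(F)$ if there is no useful circuit.

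It remains to enlarge $X$, given a useful circuit $K$ with a fact $y$ in a new block. We modify $K$ and a state $t$, initially $s$. Throughout, $K$ is useful and contains $y$, and $t$ agrees with $s$ outside the blocks of $X$. We stop as soon as $t$ is open at a new block. Until then, $y\notin C(t)$, so $K\ne C(t)$ and $K\setminus t$ is nonempty. All facts of $K\setminus t$ lie in blocks of $X$.

A \emph{phase} chooses $e\in K\setminus t$, lying in a block $B$, and follows a run guided by $t_B\setminus B$. At every state of the run, including the last, it applies the first applicable rule below.
\begin{enumerate}
\item If $e\notin K\setminus t$, end the phase.
\item If $K\cup C(t)$ is inconsistent, take distinct $g\in C(t)$ and $g'\in K$ in one block. Replace $g$ by $g'$ in $t$, and end the phase.
\item Otherwise, let $g$ be the fact that the run is about to remove. If $g\in K$, replace $K$ by a circuit $K'$ with $y\in K'\subseteq(K\cup C(t))-g$. Then make the move.
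\end{enumerate}
The circuit $K'$ exists by strong circuit elimination inside the consistent set $K\cup C(t)$. It is useful, and $K'\setminus t\subseteq K\setminus t$. All moves are in blocks of $X$: in rule~2 because $g'\in K\setminus t$, and in rule~3 because the guide contains $F$ and $t$ is not open at a new block. The invariants are thus preserved.

No move removes a fact of the current $K$, so $K\setminus t$ never gains an element. If the run reaches a state open at $B$, then rule~1 or rule~2 applies. Each phase therefore ends with a smaller $K\setminus t$. This set is nonempty until we stop, so we stop within $|E|$ phases.
\end{proof}

Call $E$ \emph{tight} if it has a state but no solution, and all its blocks with more than one fact belong to $X(\emptyset)$.

\begin{lemma}\label{addfact}
Suppose we are given a tight set $E$, a state of $E$, and a fact $f\in D\setminus E$ with the symbol and key of a block $B\in X(\emptyset)$. In polynomial time, one can find a solution of $E+f$ or conclude that $E+f$ is tight.
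\end{lemma}

\begin{proof}
We begin with an observation. \emph{If a nonempty set $F$ is contained in a state and meets only blocks of $X(\emptyset)$, then the block of some $e\in F$ belongs to $X(F-e)$.} Indeed, let $t$ be a state open at a block $B'$ that meets $F$. Start a run guided by $t\setminus B'$ at a state containing $F$. Consider the first state on the run that is open at a block meeting $F$. It still contains $F$, which proves the observation.

Suppose that $E+f$ has a solution $\alpha$. Then $f\in\alpha$. Take $W$ from (C2), applied to $E+f$, and let $W'$ consist of the facts of $W$ whose blocks are not singletons. Replacing $f$ in $\alpha$ by any fact of $B$ gives a state of $E$ that contains $W'$ and is open at $B$. So $B\in X(W')$. By repeated use of the observation, $W'$ has an ordering $f_1,\dots,f_m$ such that the block of each $f_i$ belongs to $X(\{f_1,\dots,f_{i-1}\})$.

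Given this sequence, we can find a solution. From a state containing $f_1,\dots,f_{i-1}$, Lemma~\ref{reach} yields one that contains them and is open at the block of $f_i$. At most one move then inserts $f_i$. A last use of Lemma~\ref{reach} yields a state $t\supseteq W'$ open at $B$, and $t$ contains all of $W$. A circuit in $(t\setminus B)+f$ would contain $f$ and be consistent with $W$. Hence $(t\setminus B)+f$ is a solution.

The algorithm attempts this procedure for all sequences of at most $k$ facts and checks each result. If no attempt succeeds, then $E+f$ has no solution. States of $E$ are states of $E+f$, so $E+f$ is then tight.
\end{proof}

\begin{theorem}\label{circuits}
For fixed $k$, one can decide in polynomial time whether a $k$-local circuit system has a solution.
\end{theorem}

\begin{proof}
We add the blocks one at a time, keeping a solution of those added so far. If at some stage there is none, then the whole system has none. So assume that we have a solution for all blocks of $D$ but one, and add any fact of the last block. If the result $s$ is not a solution, then it is a state, and $E=s$ is tight.

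While some fact of $D\setminus E$ has the symbol and key of a block in $X(\emptyset)$, apply Lemma~\ref{addfact} to it. This gives a solution of $D$ or a larger tight set $E$. Suppose that no such fact remains. If $D$ had a solution, then a run from $s$ guided by it would, by induction, move only in blocks of $X(\emptyset)$ and stay inside $E$. It would end at a solution of $E$, which is impossible.
\end{proof}

To apply Theorem~\ref{circuits}, we must dispose of the lower variables. We adapt the frugal repairs of \cite{KW,KOWtree}, with (N) in the role of the condition $\mathsf{C}_{\mathsf{branch}}$ of \cite{KOWtree}.

\begin{theorem}\label{cyclicP}
If $q$ is a cyclic query satisfying {\rm(N)} and {\rm(M)}, then $\cert{q}$ is in $\PTIME$.
\end{theorem}

\begin{proof}
Let $D$ be an instance. A lower variable is \emph{sure} at $a$ if it holds at $a$ in every repair. For a fact $f$, let $S(f)$ be the set of lower variables with the symbol of $f$ that hold at the key of $f$ in every repair containing $f$. Both notions are computable in polynomial time. Indeed, whether $z$ holds at $a$ in a repair is found by inspecting at most $|q|$ blocks in turn, and we can enumerate all outcomes.

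The sets $S(f)$ are closed downward under $\sqsubseteq$. By (N), those of one block form a chain. Call $f$ \emph{frugal} if $S(f)$ is least in its block, and let $D^*$ be the set of frugal facts. Repairs of $D^*$ are repairs of $D$.

\emph{If $z$ holds at $a$ in a repair of $D^*$, then it is sure at $a$.} Let $f$ be the image of $\at(z)$. By induction on the height of $q_z$, the lower children of $z$ are sure at their images, so $z\in S(f)$. Since $f$ is frugal, $z\in S(f')$ for every $f'$ in its block.

\emph{If $D$ has a $q$-free repair $r$, then so does $D^*$.} Replace each non-frugal fact of $r$ by a frugal one, obtaining $r'$, and suppose that $h$ maps $q$ into $r'$. Let $x$ be a root variable. By (N), every lower variable with the symbol of $x$ holds at $h(x)$ in $r'$, and so is sure there. All facts in the block of $h(\at(x))$ are then frugal, so $h(\at(x))\in r$. Each lower exit $t$ is sure at $h(t)$ as well. Thus $r$ satisfies $q$, a contradiction.

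Consider the consistent sets $h(Q)$, where $h$ maps $Q$ into $D^*$ and each lower exit $t$ is sure at $h(t)$. Take the minimal ones as circuits. The circuits inside a repair of $D^*$ are exactly its minimal traces. So the solutions are the $q$-free repairs of $D^*$, and (M) gives (C1).

For (C2), let $W$ consist of the facts of $\alpha-f$ whose keys are reachable in $\alpha$ from the key of $f$ in fewer than $|Q|$ steps. As $\alpha$ is consistent, $|W|$ is bounded by a constant. Suppose that a circuit $h(Q)\subseteq E$ contains $f=h(\at(x))$ and is consistent with $W$. Induction on the distance from $x$ to a root variable $y$ gives $h(\at(y))\in W+f$. The circuit then lies in $\alpha$, a contradiction. Theorem~\ref{circuits} now applies.
\end{proof}

\section{coNP-Completeness}

We show that the failure of any one of the three conditions gives hardness. The first reduction follows the pattern used for rooted trees in \cite{KOWtree}.

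\begin{theorem}\label{treeHard}
If $q$ is a tree query violating {\rm(L)}, then $\cert{q}$ is $\coNP$-complete.
\end{theorem}

\begin{proof}
Let $F$ be a fan without a least option. Remove each root fact that has a child satisfying $q$, together with its children. This removes only options of class $\top$, and not all options have that class. So no block at the root disappears, there is still no least option, and all children are now $q$-free.

A set of options is \emph{definable} if it consists of the options accepted by all members of some set of tests that includes the empty test. The $q$-free options form a nonempty definable set without a least element. Let $Y$ be an inclusion-minimal set with these properties, defined by a set $\mathcal S$ of tests. Choose inequivalent minimal elements $A_0,A_1$ of $Y$.

By Lemma~\ref{tests}, for $i=0,1$ some test accepts $A_i$ and rejects a member of $Y$. Let $K_i$ be one with the fewest facts, and let $Y_i$ be the set of members of $Y$ that it accepts. By the choice of $Y$, the set $Y_i$ has a least element, which must be equivalent to $A_i$. The sets $Y_0$ and $Y_1$ are disjoint. Indeed, a common member $B$ would satisfy $A_1\le B$, so $K_0$ would accept $A_1$, giving $A_0\le A_1$.

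The test $K_i$ is nonempty. For each value $x$ other than its top, $(K_i)_x$ is a smaller test that accepts $A_i$, so it accepts all of $Y$. A homomorphism from $q$ to $K_i[B]$, with $B\in Y$, must therefore send the root to the top. In particular, the top facts of $K_0$ and $K_1$ have the same symbol.

Take a CNF formula with nonempty clauses, none of which mentions a variable twice. For each variable $p$, take a copy of $F$ with root $a_p$ and copies of the tests in $\mathcal S$ with hole $a_p$. For each positive or negative occurrence of $p$ in a clause $C$, add a copy of $K_1$ or $K_0$, respectively, with hole $a_p$ and top $a_C$. All other values are fresh.

A repair $r$ chooses an option $A_p$ for each variable and one occurrence for each clause. Every image of $q$ lies in some $r_c$. By the preceding paragraph, $r$ is therefore $q$-free exactly when all $A_p$ lie in $Y$ and the test of each chosen occurrence accepts the option of its variable. A satisfying assignment gives such a repair, using $A_1$ for true and $A_0$ for false. Conversely, such a repair gives a satisfying assignment, in which $p$ is true when $A_p\in Y_1$.
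\end{proof}

For the rest of the section, $q$ is a cyclic query and $x^*$ is a fixed root variable. We reduce from the satisfiability of CNF formulas in which every variable has one positive and two negative occurrences. This problem is NP-complete by Tovey's construction \cite{Tovey}: give each occurrence its own variable, join the copies of a variable by a cycle of implications, and flip signs where needed. The idea of obtaining fan-out from a violated matroid axiom goes back to Feder \cite{Feder}, and our gadget for (M) generalizes the forks of \cite{PSS}.

With several relation symbols, one value may be the key of several facts of a repair, and gluing instances may then create unintended images of $Q$. The following notion prevents this. For a root variable $v$, let $\Ret(v)$ be the set of finite sequences of labels having a nonempty prefix that labels a walk from $v$ to $v$ in the graph of $q$. Call $v$ \emph{safe} if no root variable $x$ with the same symbol has $\Ret(x)\subsetneq\Ret(v)$. Every symbol occurring in $Q$ is the symbol of a safe variable.

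A \emph{gadget} consists of a consistent instance $G$, distinct facts $e_0,e_1,e_2\in G$, and variables $v_0,v_1,v_2$ of $q$, where $v_j$ has the symbol of $e_j$. We require that, for each $j$, at least one of $e_j$ and $\at(v_j)$ has two distinct entries. We also require that no two facts of $G$ have the same key, or else that all $v_j$ are safe root variables.

Given a gadget and a formula $\varphi$, we build an instance $D_\varphi$. Take a copy $G_p$ of $G$ for each variable $p$ and a value $a_C$ for each clause $C$. Associate $e_0$ with the positive occurrence of $p$, and $e_1,e_2$ with the negative ones. If the occurrence associated with $e_j$ lies in $C$, we add a \emph{wire}, as follows.
\begin{itemize}
\item Take a fixed sequence $v_j=w_0,w_1,\dots,w_L=x^*$ with $L>|q|$, in which $w_1,\dots,w_L$ are root variables and consecutive terms differ.
\item Take fresh copies $q^1,\dots,q^L$ of $q$. For $0<i<L$, identify the copies of $w_i$ in $q^i$ and $q^{i+1}$.
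\item Identify $w_0$ in $q^1$ with the key of $e_j$ in $G_p$, and identify $w_L$ in $q^L$ with $a_C$.
\end{itemize}
The instances $G_p$ and $q^i$ are the \emph{pieces}. No two pieces share a fact. A block with more than one fact consists of $e_j$ and a copy of $\at(w_0)$, or of two copies of $\at(w_i)$, or of the copies of $\at(x^*)$ with key $a_C$.

Call a repair \emph{proper} if in each $G_p$ it omits $e_0$ or omits both $e_1$ and $e_2$. Call it \emph{standard} if it is proper and omits exactly one fact of each $q^i$.

\begin{lemma}\label{wires}
If $D_\varphi$ has a proper $q$-free repair, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then $D_\varphi$ has a standard repair.
\end{lemma}

\begin{proof}
At $a_C$, a repair contains $\at(w_L)$ from the last piece of some wire. If the repair is $q$-free, it omits $\at(w_{L-1})$ from $q^L$, and so contains $\at(w_{L-1})$ from $q^{L-1}$. Continuing along the wire, we find that it contains $e_j$. If the repair is also proper, we satisfy $\varphi$ by making $p$ true exactly when the repair contains $e_0$ from $G_p$.

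Conversely, choose a true occurrence in each clause. On the wires of these occurrences, omit $\at(w_{i-1})$ from each $q^i$. On every other wire, omit $\at(w_i)$ from each $q^i$, and omit $e_j$.
\end{proof}

\begin{lemma}\label{local}
If $h$ maps $Q$ into a repair of $D_\varphi$, then $h(Q)$ lies in one piece.
\end{lemma}

\begin{proof}
Consider the bipartite incidence graph of pieces and shared values. Each of its cycles traverses a whole wire, and so visits more than $|q|$ pieces. Hence, in the graph of $D_\varphi$, all arcs of a simple directed cycle of length at most $|q|$ come from one piece.

For a root variable $x$, let $\pi(x)$ be the piece containing $h(\at(x))$. Suppose that $\pi$ is not constant, and consider any arc from $y$ to $y'$ between root variables with $\pi(y)\ne\pi(y')$. Its image lies on a simple cycle of length at most $|Q|$ formed by images of arcs of $Q$. The next arc of this cycle comes from a fact of $h(Q)$ in $\pi(y)$ with key $h(y')$. So $h(Q)$ has facts with this key in both $\pi(y)$ and $\pi(y')$, and by consistency their symbols differ. This is possible only if $h(y')$ is the key of two facts of some $G_p$. In particular, all $v_j$ are safe.

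At least one of these two pieces is the first piece $P$ of a wire. Let $v=w_0$ for this wire. Then some root atom $\at(x)$ is mapped to the copy of $\at(v)$ in $P$. By the preceding paragraph, every arc from $y$ to $y'$ with $\pi(y)=P\ne\pi(y')$ has $h(y')$ equal to the copy of $v$, since this is the only value of $P$ that lies in some $G_p$.

Follow a walk from $x$ through root variables until it returns to $x$ or first reaches a variable $y'$ with $\pi(y')\ne P$. Its image is a walk in $P$ from $v$ to $v$ with the same labels. It follows that $\Ret(x)\subseteq\Ret(v)$. Moreover, the label sequence of a shortest walk from $x$ to such a variable $y'$ belongs to $\Ret(v)$ but not to $\Ret(x)$. This contradicts the safety of $v$.
\end{proof}

By Lemma~\ref{wires}, to prove hardness it suffices to find a gadget for which all $q$-free repairs are proper and all standard repairs are $q$-free.

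\begin{theorem}\label{hardN}
If $q$ is a cyclic query violating {\rm(N)}, then $\cert{q}$ is $\coNP$-complete.
\end{theorem}

\begin{proof}
Call a lower variable $\ell$ \emph{absorbing} if $Q$ maps into $\{\at(\ell)\}$. If there are absorbing variables, let $z$ be a topmost one and let $u$ be any root variable. They have the same symbol, and $z\not\sqsubseteq u$ by Lemma~\ref{rigid}. If there are none, let $z,u$ be any pair violating (N). In both cases $z\not\sqsubseteq u$, and if $u$ is lower then $u\not\sqsubseteq z$.

Let $G$ consist of two copies of $q$ glued along $q_z$. Let $e_0=\at(z)$ and $v_0=u$. Let $e_1,e_2$ be the two copies of $\at(x^*)$, with $v_1=v_2=x^*$. This is a gadget: its keys are distinct, and if $\at(z)$ and $\at(u)$ each had a single variable, then $z\sqsubseteq u$. A repair that is not proper contains a whole copy of $q$.

Suppose that $h$ maps $q$ into a standard repair $r$. By Lemma~\ref{local} and strong connectivity, $h(Q)$ is a single copy of a lower atom or lies in a copy of $Q$.

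In the first case, the atom is $\at(\ell)$ for an absorbing $\ell$. Then $u$ is a root variable and $\ell$ is not a proper ancestor of $z$. The part of $r$ reachable from this atom is therefore a copy of $q_\ell$. So $q$ maps into $q_\ell$, contrary to minimality.

In the second case, $h(Q)$ is an entire copy of $Q$, by Lemma~\ref{rigid}. Identify the surrounding copy of $q$ with $q$. Since $r$ is standard, it omits exactly one atom $\at(y)$ of this copy, and there are two possibilities:
\begin{itemize}
\item[(a)] the copy lies in some $G_p$, $y=z$, and $r$ has $\at(u)$ from the wire instead;
\item[(b)] the copy begins a wire, $y=u$ is lower, and $r$ has $e_0$ instead.
\end{itemize}
Let $t$ be the exit with $\at(y)\in q_t$. For every other exit $t'$, we have $r_{t'}=q_{t'}$. The map $h$ permutes the exits. Composing its restrictions to $q_t,q_{h(t)},q_{h(h(t))},\dots$ around the cycle of $t$, we obtain a homomorphism from $q_t$ to $r$ that fixes $t$. The atoms on the path from $t$ down to the parent of $y$ belong to $r$, so this homomorphism fixes $y$. Thus $y$ holds in $r$ at its own copy.

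In case (b), $r_y$ is a copy of $q_z$, so $u\sqsubseteq z$. In case (a), the image of $q_z$ lies on the wire, because $L>|q|$. The wire maps to $q$ by sending every copy of a variable to that variable, so $z\sqsubseteq u$. Both conclusions are false.
\end{proof}

\begin{theorem}\label{hardM}
If $q$ is a cyclic query satisfying {\rm(N)} and violating {\rm(M)}, then $\cert{q}$ is $\coNP$-complete.
\end{theorem}

\begin{proof}
Let $M_1,M_2,e_0$ violate (M) in a consistent instance $H$, with $M=M_1\cup M_2$ as small as possible in $H$. Choose $e_1\in M_1\setminus M_2$ and $e_2\in M_2\setminus M_1$. No trace of $H$ lies in $M-e_0$. None lies in $M-e_1-e_2$ either: a minimal one would contain $e_0$ and would form, with $M_1$, a violation that avoids $e_2$.

We extend $M$ to $G$. Consider each value $a$ of $M$ and symbol $S$ such that $M$ has no $S$-fact with key $a$, but some lower variable with symbol $S$ holds at $a$ in $H$. By (N), there is a $\sqsubseteq$-greatest such variable $y$. Attach a fresh copy of $q_y$ at $a$. The resulting instance $G$ is consistent, and the identity on $M$ extends to a homomorphism $g$ from $G$ to $H$. Choosing safe variables $v_0,v_1,v_2$ with the appropriate symbols gives a gadget.

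\emph{Claim. Let $r$ be a repair of $D_\varphi$. A lower variable $z$ holds at a value of $M$ in $H$ if and only if it holds in $r$ at the copy of this value in $G_p$.}

Call a fact of $D_\varphi$ \emph{upper} if it is a copy of a fact of $M$ or a root atom on a wire. Every other fact is a copy of a lower atom and is alone in its block. By (N), every lower variable with the symbol of an upper fact holds at the key of the original of that fact, in $H$ or in $q$ as appropriate.

For the forward direction, we use induction on the height of $q_z$. We prove at the same time that if $z$ holds at a variable in $q$, then it holds in $r$ at each copy of that variable on a wire. In either situation, consider the block with the symbol of $z$ at the value in question. If the fact of $r$ in this block is upper, then $z$ holds at the key of its original, and we apply the induction hypothesis to the children of $z$. Otherwise, this fact begins a copy of some $q_y$ with $z\sqsubseteq y$, and that copy lies entirely in $r$.

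For the converse, we show by induction that if $z$ holds in $r$ at any value $a$ of $G_p$, then it holds at $g(a)$ in $H$. If the image of $\at(z)$ is upper, then its block contains a fact of the copy of $M$ in $G_p$, and we are done by (N). Otherwise the image lies in $G_p$, and we apply $g$ to it and the induction hypothesis to the children of $z$. This proves the claim.

A repair that is not proper contains a copy of $M_1$ or $M_2$. By the claim, the lower exits hold where they are needed, so the repair satisfies $q$.

Finally, suppose that $h$ maps $q$ into a standard repair. No root atom $\at(x)$ is mapped to a copy of a lower atom $\at(y)$. To see this, take a position at which $\at(x)$ has a root variable $x'\ne x$. Since $y\sqsubseteq x$ by (N), the atom $\at(y)$ does not have $y$ at this position. So $h(x')$ would be a proper descendant in the copy of $q_y$, from which $h(x)$ is unreachable.

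By Lemma~\ref{local}, $h(Q)$ therefore lies in a copy of $Q$ on a wire or in a copy of $M$. The former contradicts Lemma~\ref{rigid}, because the repair omits a root atom from every piece of every wire. In the latter case, the claim shows that $h(Q)$ is a copy of a trace of $H$ inside $M-e_0$ or $M-e_1-e_2$. There is no such trace.
\end{proof}

We can now assemble the classification.

\begin{theorem}\label{main}
Consider a schema whose relations have arbitrary arities and one-attribute keys. Let $q$ be a constant-free Boolean conjunctive query that uses only one relation symbol or is key-distinct. Replace $q$ by a minimized key-distinct query that is equivalent to it on consistent instances. Then exactly one of the following cases applies, and an algorithm determines which.
\begin{enumerate}
\item Every component of $q$ is a bounded tree query satisfying {\rm(L)}. Then $\cert{q}$ is $\FO$-rewritable.
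\item Case 1 does not apply, and every component is a tree query satisfying {\rm(L)} or a cyclic query satisfying {\rm(N)} and {\rm(M)}. Then $\cert{q}$ is in $\PTIME$ and is not $\FO$-rewritable.
\item Neither of these cases applies. Then $\cert{q}$ is $\coNP$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The replacement is given by Proposition~\ref{chase} or by minimization. Upper bounds pass from the components to $q$ by conjunction, and lower bounds by Lemma~\ref{reductions}. The statements about rewritability follow from Proposition~\ref{cyclicFO} and Theorem~\ref{treeFO}. Membership in $\PTIME$ follows from Theorems~\ref{treeP} and~\ref{cyclicP}, and hardness from Theorems~\ref{shape}, \ref{treeHard}, \ref{hardN}, and~\ref{hardM}. The case is computed using Proposition~\ref{decidable} and Theorem~\ref{treeFO}.
\end{proof}

\end{document}
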